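# Rewriting Temporal Logic for Value Decomposition: Characterization, Size and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** So, Sharpless, Herbert and Fan build policies and safety filters for a syntactic fragment $\mathcal S$ of linear temporal logic (LTL). Any other specification must first be rewritten into $\mathcal S$ without changing its robustness score. We determine when this is possible, for discrete-time signals with finitely many values. A formula can be rewritten exactly when its score obeys two inequalities, which say that rearranging a much-repeated loop does no harm. Deciding this is EXPTIME-complete, and is in PSPACE for a fixed number of predicates. Whenever a rewriting exists, there is one with doubly exponentially many subformulas. That many can be necessary when the number of predicates grows. The results also hold for the Boolean semantics.

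## I. Introduction and Related Work

Value decomposition reduces a temporal logic task to a graph of reach, avoid and recurrence problems on the original state space [1], [2]. So et al. [1] use it to construct policies for a fragment $\mathcal S$ of LTL, with one rule per operator. The fragment forbids conjunctions of temporal formulas and most nesting under Globally.

These restrictions are partly a matter of syntax. Two formulas with the same robustness score have the same value functions, Q functions and optimal policies, from every history of every system. Many conjunctions can therefore be handled by rewriting [2]. This leaves a basic question: *which formulas can be rewritten into $\mathcal S$, and at what cost?* Rewrite rules give sufficient conditions only, and inspection is unreliable. For instance, the formula described as not rewritable in [1, Rmk. 5] does have a rewriting (Sec. VII).

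The closest earlier work concerns the Boolean semantics. There, $\mathcal S$ defines the languages of the almost linear Büchi automata of Babiak, Řehák and Strejček [3]. They show that this class is closed under conjunction and contains every formula whose only temporal operators are $\mathsf F$ and $\mathsf G$. Without its Globally-Until rule, $\mathcal S$ defines the level $\Sigma_2$ of first-order logic. Pin and Weil [4] characterized that level on finite words, and Bojańczyk [5] and Diekert and Kufleitner [6] did so on infinite words.

Our first inequality is a robustness version of that of Pin and Weil. Our second expresses openness in the strict alphabetic topology of [6]. The Boolean case of our characterization is thus a close relative of their theorems. To our knowledge, the robustness version, the exact complexity and the tight size bound are new. The complexity is higher than one might expect, since recognizing safety formulas, for example, is PSPACE-complete [7].

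**This paper makes three contributions.**

1. We characterize the rewritable formulas by two inequalities. From a rewritable formula with $n$ subformulas we construct a rewriting with $2^{2^{O(n)}}$ subformulas (Thm. 1).
2. We give rewritable formulas of length $O(k)$, over $O(k)$ predicates, whose rewritings all need $2^{2^k}-2$ distinct Globally subformulas (Thm. 2).
3. We prove that rewritability is EXPTIME-complete when the number of predicates is unrestricted (Thm. 3).

## II. Preliminaries

### A. Problem Setting and Notation

Let $P$ be a finite set of predicates. A *sample* is a vector in $\mathbb R^P$. A *signal* is an infinite sequence of samples with finitely many distinct values, as in [1, Asm. 1].

The score $\rho_p(w)$ of a predicate is the $p$-coordinate of $w_0$, and $\rho_\top=\infty$. Negation changes the sign, $\wedge$ and $\vee$ are minimum and maximum, $\mathsf X$ shifts the signal, and
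$$\rho_{\theta_1\mathsf U\theta_2}(w)=\max_{t\ge0}\ \min\Big\{\rho_{\theta_2}(w_{t:\infty}),\ \min_{s<t}\rho_{\theta_1}(w_{s:\infty})\Big\}.$$
The operators $\mathsf F$, $\mathsf G$ and Release ($\mathsf R$) are derived as usual.

Throughout, $n$ is the number of distinct subformulas of the formula $\varphi$ under discussion, and $P$ is its set of predicates. Upper bounds are stated in terms of $n$. Lower bounds are stated in terms of written length, so both hold for either measure.

**Definition 1** ([1, Def. 3])**.** The fragment $\mathcal S$ is given by
$$\psi::=p\ \mid\ p\,\mathsf U\,\psi\ \mid\ \mathsf X\psi\ \mid\ \mathsf Gp\ \mid\ \mathsf G\textstyle\bigwedge_i(p_i\,\mathsf U\,r_i)\ \mid\ \psi\vee\psi\ \mid\ p\wedge\psi,$$
where $p,p_i,r_i$ are propositional formulas.

**Definition 2.** A *rewriting* of $\varphi$ is a formula $\psi\in\mathcal S$ with $\rho_\psi=\rho_\varphi$ on all signals. A *Boolean rewriting* is a formula of $\mathcal S$ classically equivalent to $\varphi$.

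We write $\operatorname{alph}(u)$ for the set of entries of a sequence $u$, and $\operatorname{Inf}(w)$ for the set of entries occurring infinitely often in $w$. For a finite nonempty set $A$, let
$$\langle A\rangle=\{y\in A^\omega:\operatorname{Inf}(y)=A\}.$$

We use three classical facts. LTL defines $\omega$-regular languages. These languages are closed under Boolean operations. Every nonempty one contains an ultimately periodic word $zu^\omega$.

### B. From Scores to Words

A *letter* is a set of literals $p,\neg p$. Put $\varphi$ in negation normal form and regard its literals as independent propositions. This defines a language $L(\varphi)$ that is *upward closed*: adding literals to the letters of a word preserves membership. We write ${\uparrow}K$ for the upward closure of a language $K$. We call $\varphi$ *positive* if its negation normal form has no negated predicate.

Let $\Sigma_+$, $\Sigma_-$ and $\Sigma_0$ consist of the letters containing, for every $p$, at most one, at least one and exactly one of $p,\neg p$, respectively. Classical semantics is semantics over $\Sigma_0$. Below, $\Gamma$ is any of these three alphabets, and $L_\Gamma=L(\varphi)\cap\Gamma^\omega$.

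The *cut* $[w]_\lambda$ of a signal replaces each sample by the set of literals with score at least $\lambda$. Cuts are a standard tool in multi-valued model checking [8].

**Lemma 1.** *We have $\rho_\varphi(w)\ge\lambda$ if and only if $[w]_\lambda\in L(\varphi)$. Hence $\rho_\varphi=\rho_\psi$ if and only if $L(\varphi)$ and $L(\psi)$ agree on $\Sigma_+^\omega\cup\Sigma_-^\omega$.*

*Proof.* All maxima and minima are attained, so the first claim follows by induction on the negation normal form. Cuts at $\lambda>0$ lie in $\Sigma_+^\omega$, and cuts at $\lambda\le0$ lie in $\Sigma_-^\omega$. Every such word is a cut, because cutting at $1$ and at $0$ maps $\{-1,0,1\}^P$ bijectively onto $\Sigma_+$ and $\Sigma_-$. ∎

The *type* $\tau(w)$ of $w\in\Gamma^\omega$ is the set of subformulas of the negation normal form that hold on $w$. Let $T$ be the set of types of such words, so $|T|=2^{O(n)}$. The one-step expansions of the operators determine $\tau(aw)$ from the letter $a$ and $\tau(w)$. Finite words therefore act on $T$ by $u\cdot\tau(w)=\tau(uw)$.

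Write $s\preceq t$ if $\varphi\in z\cdot s$ implies $\varphi\in z\cdot t$ for all $z\in\Gamma^*$. The action preserves this preorder. We also need a form of the stuttering principle [9].

**Lemma 2.** *For nonempty $u$ and all $m\ge n$, we have $\tau(u^mw)=\tau(u^nw)$.*

*Proof.* Let $b_m$ be the truth value on $u^mw$ of a subformula of height $d$. We show by induction that $b_m$ is constant for $m\ge d$. This is clear for literals and constants ($d=1$), and for $\wedge$ and $\vee$.

For a temporal subformula, the values of its proper subformulas on $u^mw$ are constant for $m\ge d-1$. Expanding along one copy of $u$ gives $b_{m+1}=g(b_m)$ for these $m$, with a fixed nondecreasing $g:\{0,1\}\to\{0,1\}$. Since $g\circ g=g$, the claim follows. All heights are at most $n$. ∎

## III. Two Obstructions to Rewriting

While a formula of $\mathcal S$ waits in an Until or a Globally, it checks which samples occur and ignores their order. The following conditions make this precise.

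**Definition 3.** The formula $\varphi$ *tolerates rearrangement* if, for all finite sample sequences $z,u,v$ with $u$ nonempty and all signals $w,y$,
$$\rho_\varphi(z\,u^n\,v\,u^n\,w)\ \ge\ \rho_\varphi(z\,u^n\,w)\qquad\text{whenever }\operatorname{alph}(v)\subseteq\operatorname{alph}(u),\tag{R1}$$
$$\rho_\varphi(z\,u^n\,y)\ \ge\ \rho_\varphi(z\,u^\omega)\qquad\text{whenever }y\in\langle\operatorname{alph}(u)\rangle.\tag{R2}$$
We say that these conditions hold *over $\Gamma$* if they hold with letters of $\Gamma$ in place of samples and the indicator of $L_\Gamma$ in place of $\rho_\varphi$.

Cuts preserve the hypotheses of (R1) and (R2). By Lem. 1 and the bijections in its proof, $\varphi$ tolerates rearrangement exactly when both conditions hold over $\Sigma_+$ and over $\Sigma_-$. By Lem. 2, any larger exponent can replace $n$.

**Counterexample 1.** Neither condition implies the other. The score of $\mathsf{GF}(p\wedge\mathsf Xp)$ ignores finite prefixes, so it satisfies (R1). It violates (R2) with $u=(1,1,-1)$ and $y=(1,-1)^\omega$.

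The formula $(p\vee\mathsf Xp)\,\mathsf U\,r$ satisfies (R2), because its score on $zu^\omega$ is attained at a time within $zu$. It violates (R1). Let $z$ be empty, let $p$ take the values $(1,-1)$ on $u$ and $(-1,-1)$ on $v$, let $r=-1$ on both, and let $p=r=1$ on $w$.

To relate the conditions to $\mathcal S$, we describe the languages that $\mathcal S$ defines.

**Definition 4.** A *plan graph* over $\Gamma$ is a finite acyclic multigraph with distinct source and sink. Each edge is labeled by a letter or by a star $A^*$ with $A\subseteq\Gamma$, where $\emptyset^*=\{\varepsilon\}$. Edges on no source-to-sink path are discarded. The graph denotes the union of the products along its source-to-sink paths, and its size is its number of edges.

A language is *flat* if it is a finite union of terms $K\langle A\rangle$ with $K$ a plan graph. The size of such a description is the number of terms plus the total number of edges.

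**Lemma 3.**

1. *If $\psi\in\mathcal S$, then $L(\psi)\cap\Gamma^\omega$ is flat.*
2. *If $L$ has a flat description of size $s$, then $L(\psi)={\uparrow}L$ for some $\psi\in\mathcal S$ with $(s+1)2^{O(|P|)}$ distinct subformulas.*

*Proof.* (1) Every language of the form $\{y\in Q^\omega:\operatorname{Inf}(y)\in\mathcal F\}$ is a union of terms $Q^*\langle A\rangle$. This covers $\Gamma^\omega$ and both Globally rules, since
$$\mathsf G\textstyle\bigwedge_i(p_i\,\mathsf U\,r_i)\ \equiv\ \mathsf G\bigwedge_i(p_i\vee r_i)\ \wedge\ \bigwedge_i\mathsf{GF}r_i.\tag{1}$$
Flat languages are closed under union and under prefixing a letter or a star. They are also closed under restricting the first letter, by unfolding $A^*=\{\varepsilon\}\cup AA^*$ and $\langle A\rangle=A\langle A\rangle$. These operations cover the other rules.

(2) Let $\hat a$ be the conjunction of the literals in $a$, and let $\hat A=\bigvee_{a\in A}\hat a$. For a term $K\langle A\rangle$, give the sink the formula $\mathsf G\bigwedge_{a\in A}(\hat A\,\mathsf U\,\hat a)$. By (1), a word satisfies it exactly when every letter contains some member of $A$ and every member of $A$ is contained in infinitely many letters. We can choose disjoint infinite sets of such positions, one for each member. The language of this formula is therefore ${\uparrow}\langle A\rangle$.

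Give every other vertex a disjunction over its outgoing edges. An edge into a vertex with formula $\psi'$ contributes $\hat a\wedge\mathsf X\psi'$ if it is labeled $a$, and $\hat B\,\mathsf U\,\psi'$ if it is labeled $B^*$. Upward closure commutes with union and concatenation, so the disjunction of the source formulas defines ${\uparrow}L$. Each edge or term adds $2^{O(|P|)}$ subformulas. ∎

**Lemma 4.** *If $L_\Gamma$ is flat, then (R1) and (R2) hold over $\Gamma$.*

*Proof.* Write $L_\Gamma$ as a finite union of products, each with at most $\ell$ letters and stars followed by a tail $\langle A\rangle$.

Suppose $zu^nw\in L_\Gamma$. By Lem. 2, the word $zu^{2n+\ell+1}w$ belongs to one of the products. Fix a corresponding factorization. One of the middle $\ell+1$ copies of $u$ contains the last position of no finite factor. This copy lies inside a star or the tail, whose alphabet must contain $\operatorname{alph}(u)$. Inserting $v$ just before it gives another word of the same product. Lem. 2 now gives (R1).

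If $zu^\omega$ belongs to a product, the tail of that product is $\langle\operatorname{alph}(u)\rangle$. So $zu^my$ belongs to it for all large $m$, and Lem. 2 gives (R2). ∎

## IV. Constructing a Rewriting

We now prove the converse of Lem. 4 with a size bound. We treat finite prefixes first and then attach the infinite tails.

### A. Finite Prefixes

Let $h(u)$ be the map $t\mapsto u\cdot t$, and let $M=h(\Gamma^*)$. This is a monoid with $|M|\le|T|^{|T|}=2^{2^{O(n)}}$. Write $f\le g$ if $f(t)\preceq g(t)$ for all $t\in T$. This preorder is compatible with multiplication on both sides. In these terms, (R1) over $\Gamma$ says
$$e\le e\,h(v)\,e\qquad\text{for }e=h(u^n)\text{ and }\operatorname{alph}(v)\subseteq\operatorname{alph}(u).\tag{2}$$

Call a plan graph *$f$-sound* if all its words $x$ satisfy $h(x)\ge f$. The next lemma is a quantitative form of the theorem of Pin and Weil [4]. The usual proof through factorization forests gives products of length exponential in $|M|$, which would cost a third exponential here. We instead induct on the number of letters, a device also used in [10], and share partial products.

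**Lemma 5.** *Assume (2). For every $f\in M$ there is an $f$-sound plan graph $K(f)$ that contains $h^{-1}(f)$ and has size $2^{O(|\Gamma|^2)}|M|^{O(|\Gamma|)}$.*

*Proof.* **Bounded products.** Suppose we have plan graphs $G_i$, each $g_i$-sound for an assigned value $g_i$. Consider the union of all products of at most $\ell$ of them, with repetition allowed, whose assigned values multiply to $f$. This union is $f$-sound.

It has a plan graph of size at most $\ell|M|(1+\sum_i|G_i|)$. Take vertices $(d,g)\in\{0,\dots,\ell\}\times M$, with source $(0,1)$ and sink $(\ell,f)$. Join $(d,g)$ to $(d+1,gg_i)$ by a copy of $G_i$, and to $(d+1,g)$ by an edge labeled $\emptyset^*$.

**Construction.** We build $f$-sound graphs $K_j(f)$ containing every word of $h^{-1}(f)$ with at most $j$ distinct letters. Let $K_0(1)=\{\varepsilon\}$, and let $K_0(f)$ be empty for $f\ne1$. For $j\ge1$ there are three steps.

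- Let $H(f)$ be the union of the products of value $f$ with at most $2|M|^2+1$ factors. A factor is a letter $a$, with value $h(a)$, or a graph $K_{j-1}(g)$, with value $g$.
- Call $(\alpha,A,\beta)$ a *joint* if $\alpha\,h(v)\,\beta\ge\alpha\beta$ for all $v\in A^*$. For each joint, the graph $J(\alpha,A,\beta)=H(\alpha)A^*H(\beta)$ is $\alpha\beta$-sound. Assign it the value $\alpha\beta$.
- Let $K_j(f)$ be the union of the products of value $f$ with at most $|M|^2+1$ factors. A factor is a graph $J(\alpha,A,\beta)$ or a graph $H(g)$, the latter with value $g$.

All these graphs are sound. Passing from $j-1$ to $j$ multiplies the size bound by $2^{O(|\Gamma|)}|M|^{O(1)}$. So $K(f)=K_{|\Gamma|}(f)$ has the stated size.

**Coverage.** Let $h(x)=f$ and $A=\operatorname{alph}(x)$. If $|A|<j$, then $x\in K_{j-1}(f)\subseteq K_j(f)$. Suppose $|A|=j$.

Repeatedly remove from $x$ the shortest prefix containing all of $A$, and call these prefixes *blocks*. A block is a word with $j-1$ distinct letters followed by one letter. The final leftover has fewer than $j$ distinct letters. Group the blocks into *windows* of $|M|^2$ blocks each, so that
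$$x=W_1\cdots W_m\,x',$$
where $x'$ consists of fewer than $|M|^2$ blocks and the leftover. By induction, $x'\in H(h(x'))$. Likewise, every product $x''$ of at most $|M|^2$ blocks lies in $H(h(x''))$.

A window has $|M|^2+1$ block boundaries, counting its ends. At each boundary, record the values under $h$ of the two parts of the window. Two boundaries have the same record $(\alpha,\beta)$. The word $u$ between them has alphabet $A$ and satisfies $\alpha h(u)=\alpha$ and $h(u)\beta=\beta$. With $e=h(u^n)$, inequality (2) gives
$$\alpha\,h(v)\,\beta=\alpha\,e\,h(v)\,e\,\beta\ \ge\ \alpha e\beta=\alpha\beta\qquad(v\in A^*).$$
Thus each $W_i$ splits at a block boundary into parts with values $\alpha_i,\beta_i$, where $(\alpha_i,A,\beta_i)$ is a joint.

Label $W_i$ by the pair $(h(W_1\cdots W_i),\beta_i)$. Starting from $i=1$, let $W_{i'}$ be the last window with the same label as $W_i$. Form the group $W_i\cdots W_{i'}$ and continue from $i'+1$. This produces at most $|M|^2$ groups.

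A group consists of the left part of $W_i$, a word of $A^*$, and the right part of $W_{i'}$. Since $\beta_{i'}=\beta_i$, it lies in $J(\alpha_i,A,\beta_i)$, whose assigned value is $h(W_i)$. By induction over the groups, the assigned values up to and including this group multiply to
$$h(W_1\cdots W_{i-1})\,h(W_i)=h(W_1\cdots W_{i'}).$$
Appending $H(h(x'))$ gives a product of value $f$ that contains $x$. Hence $x\in K_j(f)$. ∎

### B. Infinite Tails and the Characterization

**Lemma 6.** *If (R1) and (R2) hold over $\Gamma$, then $L_\Gamma$ has a flat description of size $2^{2^{O(n)}}$.*

*Proof.* Call $(f,A)$ *accepting* if $\varphi\in f(\tau(y))$ for every $y\in\langle A\rangle$. Let $L'$ be the union of $K(f)\langle A\rangle$ over the accepting pairs. Soundness gives $L'\subseteq L_\Gamma$.

Let $zu^\omega\in L_\Gamma$. By (R2), the pair $(h(zu^n),\operatorname{alph}(u))$ is accepting, so $zu^\omega\in L'$. The $\omega$-regular language $L_\Gamma\setminus L'$ thus contains no ultimately periodic word and is empty.

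There are at most $|M|2^{|\Gamma|}$ pairs, and $|\Gamma|\le3^n$. Lem. 5 gives the size bound. ∎

**Theorem 1.** *An LTL formula $\varphi$ has a rewriting if and only if it tolerates rearrangement. It has a Boolean rewriting if and only if (R1) and (R2) hold over $\Sigma_0$. In either case the rewriting can be chosen with $2^{2^{O(n)}}$ distinct subformulas. For positive $\varphi$, the two cases are equivalent.*

*Proof.* If $\varphi$ has a rewriting, then $L_{\Sigma_+}$ and $L_{\Sigma_-}$ are flat by Lems. 1 and 3. By Lem. 4, $\varphi$ tolerates rearrangement.

Conversely, Lems. 6 and 3 give $\psi_+,\psi_-\in\mathcal S$ of the stated size with $L(\psi_\pm)={\uparrow}L_{\Sigma_\pm}$. Since $L(\varphi)$ is upward closed,
$$L_{\Sigma_+}\cup L_{\Sigma_-}\ \subseteq\ L(\psi_+\vee\psi_-)\ \subseteq\ L(\varphi).$$
By Lem. 1, $\psi_+\vee\psi_-$ is a rewriting. The Boolean statement follows in the same way, using $\Sigma_0$ alone.

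Finally, $\Sigma_0$ is contained in both $\Sigma_+$ and $\Sigma_-$, so the conditions over either imply those over $\Sigma_0$. If $\varphi$ is positive, replace each letter by the letter of $\Sigma_0$ with the same unnegated predicates. This preserves membership in $L(\varphi)$ and the hypotheses of (R1) and (R2), which gives the reverse implication. ∎

**Remark 1.** Positivity matters in the last claim. Let $\theta=\mathsf G(p\vee\mathsf Xp)$. The formula $\theta\vee\neg\theta$ has the Boolean rewriting $\top$. Its score $|\rho_\theta|$ violates (R2) with $z$ empty, $u=(1,0)$ and $y=(1,0,0)^\omega$.

## V. A Matching Lower Bound on Size

We prove lower bounds in the Boolean semantics and transfer them to scores. Given $\varphi$, obtain $\varphi^+$ from its negation normal form by replacing each $\neg p$ with a fresh predicate $\bar p$. Define the positive formula
$$\varphi^\sharp=\mathsf F\textstyle\bigvee_p(p\wedge\bar p)\ \vee\ \big(\mathsf G\bigwedge_p(p\vee\bar p)\wedge\varphi^+\big).$$
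Its length is linear in that of $\varphi$.

**Lemma 7.** *The formula $\varphi^\sharp$ has a rewriting if and only if $\varphi$ has a Boolean rewriting. Substituting $\neg p$ for $\bar p$ turns any rewriting or Boolean rewriting of $\varphi^\sharp$ into a Boolean rewriting of $\varphi$.*

*Proof.* The substitution preserves $\mathcal S$ and makes $\varphi^\sharp$ classically equivalent to $\varphi$. For the other direction, the classical models of $\varphi^\sharp$ are the words in which some $p\wedge\bar p$ occurs, together with a relabeled copy of the models of $\varphi$. The first set is flat. If the second is also flat, Lem. 4 and Thm. 1 give a rewriting. ∎

**Theorem 2.** *For every $k\ge1$ there is a positive rewritable formula of length $O(k)$ whose rewritings, and even whose Boolean rewritings, all have at least $2^{2^k}-2$ distinct Globally subformulas.*

*Proof.* We use the familiar device of asking whether a $k$-bit string has appeared before [11]. A letter is a pair $(j,q)$. Its *label* $j\in\{0,1\}^k$ gives the values of predicates $b_1,\dots,b_k$, and $q$ is one further predicate. An *alarm* is a position satisfying $\eta=q\wedge\mathsf Xq$. Let
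$$\varphi_k=\mathsf G\neg\eta\ \vee\ \neg\eta\,\mathsf U\Big(\neg\eta\wedge\bigwedge_{i=1}^k\big(b_i\leftrightarrow(\neg\eta\,\mathsf U\,(\eta\wedge b_i))\big)\Big).$$
This says that the label of the first alarm, if there is one, has occurred earlier. The required formula is $\varphi_k^\sharp$. By Lem. 7, it suffices to study Boolean rewritings of $\varphi_k$.

**A rewriting exists.** For (R1), suppose $zu^nw$ satisfies $\varphi_k$. If $zu^nvu^nw$ has no alarm, we are done. Otherwise consider its first alarm.

- If it lies in the prefix $zu$, it is also the first alarm of $zu^nw$, with the same past.
- If it lies in the following part $u^{n-1}vu^n$, its label has occurred in the first copy of $u$.
- If it lies in $w$, the same position of $w$ is the first alarm of $zu^nw$, and the same set of labels precedes it.

In each case $\varphi_k$ holds. The first two cases, with $u^{n-1}y$ as the following part, also prove (R2). So Thm. 1 applies.

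**Every rewriting is large.** Let $\psi\in\mathcal S$ and $w\models\psi$. Induction on Def. 1 gives a time $t$ and a formula $\gamma$, either $\top$ or a Globally subformula of $\psi$, with two properties:

- $w_{t:\infty}\models\gamma$;
- every $w'$ with $w'_{0:t}=w_{0:t}$ and $w'_{t:\infty}\models\gamma$ satisfies $\psi$.

By (1), $\gamma$ restricts all letters to some set $Q_\gamma$ and otherwise imposes only recurrence conditions. Inserting finitely many letters of $Q_\gamma$ therefore preserves $\gamma$.

Now let $\psi$ be a Boolean rewriting of $\varphi_k$. For nonempty $I\subseteq\{0,1\}^k$, put $u_I=\prod_{j\in I}(j,1)(j,0)$. The word $u_I^\omega$ has no alarm, so it satisfies $\psi$. Let $t$ and $\gamma_I$ be as above. Then $(j,1)\in Q_{\gamma_I}$ for every $j\in I$.

Suppose $(j,1)\in Q_{\gamma_I}$ for some $j\notin I$. Insert $(j,1)(j,1)$ between two copies of $u_I$ after time $t$. The resulting word satisfies $\psi$, but its first alarm has a new label. This is a contradiction.

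Hence $I=\{j:(j,1)\in Q_{\gamma_I}\}$, and the $2^{2^k}-1$ formulas $\gamma_I$ are distinct. At most one of them is $\top$. ∎

## VI. Deciding Rewritability

We can test whether a rewriting exists without constructing one. Regard $T$ as a graph with an edge $t\to a\cdot t$ labeled $a$ for each letter $a$. Regard $T\times T$ as a graph in which both components read the same letter. Walks spell words from right to left.

A nonempty closed walk in $T$ is *fair* if it meets both of these conditions:

- for each subformula $\theta_1\mathsf U\theta_2$, it visits a type that lacks this subformula or contains $\theta_2$;
- for each subformula $\theta_1\mathsf R\theta_2$, it visits a type that contains this subformula or lacks $\theta_2$.

We use the standard tableau criterion (see [12]): $\tau(u^\omega)=s$ if and only if $u$ labels a fair closed walk at $s$. Indeed, such a walk labels the positions of $u^\omega$ consistently with the one-step expansions. Fairness prevents a true Until or a false Release from being postponed forever, so the labeling is correct by induction on subformulas. Conversely, the true labeling is fair.

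**Lemma 8.** *Over $\Gamma$, condition (R1) fails if and only if there are types $s\not\preceq t$ and a nonempty $A\subseteq\Gamma$ such that*

*(a) some closed walk at $(s,t)$ has alphabet exactly $A$, and $t\in A^*\cdot s$.*

*Condition (R2) fails if and only if there are types $s\not\preceq t$ and $r$, and a nonempty $A\subseteq\Gamma$, such that*

*(b) some closed walk at $(s,t)$ has alphabet exactly $A$ and a fair first component;*

*(c) some fair closed walk at $r$ has alphabet exactly $A$, and $t\in A^*\cdot r$.*

*Proof.* Given a violation of (R1), take $A=\operatorname{alph}(u)$, $s=\tau(u^nw)$ and $t=\tau(u^nvu^nw)$. By Lem. 2, $u$ fixes both types, which gives (a). Conversely, let $u$ label the closed walk in (a), let $v\in A^*$ satisfy $v\cdot s=t$, and let $w$ have type $s$. Then $u^nw$ and $u^nvu^nw$ have types $s$ and $t$. Since $s\not\preceq t$, some $z$ violates (R1).

In a violation of (R2) we may take $y$ ultimately periodic, because the violating $y$ form an $\omega$-regular set for fixed $z,u$. Write $y=xv^\omega$ and $A=\operatorname{alph}(u)$. The types $s=\tau(u^\omega)$, $t=\tau(u^ny)$ and $r=\tau(v^\omega)$ satisfy (b) and (c). Conversely, let $u$ and $v$ label the closed walks in (b) and (c), and let $x\in A^*$ satisfy $x\cdot r=t$. Then $\tau(u^\omega)=s$ and $\tau(u^nxv^\omega)=t$, so (R2) fails. ∎

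Conditions (b) and (c) ask for two cycles with the *same* alphabet. The same pattern governs separation by piecewise testable languages. We borrow the fixed-point test used for that problem [13], [14]. Its P-completeness for explicit automata [15] suggested the lower bound below.

**Theorem 3.** *Deciding whether an LTL formula has a rewriting is EXPTIME-complete, and can be done in time $2^{O(n)}$. Hardness holds already for positive formulas. For a fixed number of predicates the problem is in PSPACE. The same statements hold for Boolean rewritings.*

*Proof.* **Upper bounds.** By Thm. 1, it suffices to test the conditions of Lem. 8 for at most two alphabets. We compute $T$ by $2^{O(n)}$ LTL satisfiability tests, each in time $2^{O(n)}$. We compute $\preceq$ by reachability in $T\times T$. For (a), it suffices to take for $A$ all letters on edges inside the strongly connected component of $(s,t)$.

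For (b) and (c), fix $s,t,r$. Let $\Phi(A)$ be the set of letters that occur both on a closed walk at $(s,t)$ and on a closed walk at $r$, where the walks use only letters of $A$. The map $\Phi$ is monotone and satisfies $\Phi(A)\subseteq A$. Iterating from $\Gamma$ therefore reaches its greatest fixed point $A_\infty$ within $|\Gamma|$ steps.

Any $A$ satisfying (b) and (c) is a fixed point, so $A\subseteq A_\infty$. Then $A_\infty$ also satisfies (b) and (c), because appending closed walks preserves fairness. So only $A_\infty$ needs testing. After restricting the graphs to its letters, we check that it is nonempty, that the two components contain the types required for fairness, and that $r$ reaches $t$. This takes time polynomial in $|T|$ and $|\Gamma|$.

For a fixed number of predicates, we can instead guess $A$ and the types, and then guess each walk one step at a time. Membership in $T$ is an instance of LTL satisfiability, which is in PSPACE [12]. Savitch's theorem gives the PSPACE bound.

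**Lower bound.** By Lem. 7, it suffices to prove hardness of Boolean rewritability. We reduce from rejection by an alternating polynomial-space Turing machine, which is EXPTIME-complete [11].

Letters over polynomially many predicates encode configurations together with a binary step counter. One further letter is called $\#$. We may assume that:

- each nonhalting configuration $c$ has two distinct successors $c^1,c^2$, both with the counter incremented;
- malformed encodings, and configurations with a full counter, halt and reject;
- the initial configuration $c_0$ is nonhalting and universal.

Call a configuration *winning* if it is accepting, or existential with a winning successor, or universal with two winning successors. The machine accepts exactly when $c_0$ is winning.

Define two graphs $E_1,E_2$ on the letters. Both have edges from $\#$ to every configuration, from every accepting configuration to $\#$, and from every existential $c$ to $c^1$ and $c^2$. A universal $c$ has only the edge to $c^i$ in $E_i$.

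Let $\theta_i$ say that the current and next letters form an edge of $E_i$. It is a Boolean combination, of polynomial length, of predicates and their next values. Let $\iota$ say that the current letter is $c_0$. Put
$$\varphi=\mathsf F(\neg\theta_1\wedge\mathsf F\neg\theta_2)\ \vee\ \mathsf{FG}\neg\iota\ \vee\ \mathsf G\theta_1 .$$
We show that $\varphi$ has a Boolean rewriting exactly when the machine rejects.

*Suppose the machine accepts.* Let $A$ consist of $\#$ and all winning configurations. In each $E_i$, every winning configuration lies on a cycle through $\#$ that stays in $A$. Concatenating these cycles gives words $u$ for $E_1$ and $v$ for $E_2$. Both begin with $\#$ and have alphabet $A$.

The word $u^\omega$ satisfies $\mathsf G\theta_1$. On $u^nv^\omega$, the formula $\theta_1$ holds throughout $u^n$ and $\theta_2$ holds throughout $v^\omega$, so the first disjunct fails. The second fails because $c_0\in A$. The third fails because $c_0$ is followed by $c_0^2$ in $v$. Thus (R2) fails.

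*Suppose the machine rejects.* Let $\mathcal F=\{\operatorname{Inf}(w):w\models\mathsf G\theta_1\}$. We claim that every word $w$ with $A=\operatorname{Inf}(w)\in\mathcal F$ satisfies $\varphi$.

Otherwise, $c_0\in A$, the formula $\theta_1$ fails somewhere on $w$, and $\theta_2$ holds from there on. So every letter of $A$ has an $E_2$-successor in $A$. Since $A\in\mathcal F$, every letter of $A$ also has an $E_1$-successor in $A$. Hence $A$ contains no rejecting configuration, at least one successor of each of its existential configurations, and both successors of each of its universal ones. By downward induction on the counter, every configuration in $A$ is winning. This includes $c_0$, a contradiction.

We may therefore replace the disjunct $\mathsf G\theta_1$ by the condition $\operatorname{Inf}(w)\in\mathcal F$ without changing the language. That condition and $\mathsf{FG}\neg\iota$ define flat languages. The first disjunct defines a finite union of sets $\Gamma^*x\Gamma^\omega$ and $\Gamma^*x\Gamma^*x'\Gamma^\omega$ with $|x|,|x'|\le3$, and these are flat too. By Lem. 4 and Thm. 1, $\varphi$ has a Boolean rewriting. ∎

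## VII. Demonstrations

### A. Conjunction and Nesting

Two limitations of $\mathcal S$ are listed in [1, Rmk. 5]: conjunction, and nesting under Globally. Thm. 1 removes the first and part of the second. The Boolean counterparts of the following statements are due to [3].

**Corollary 1.** *A conjunction of rewritable formulas is rewritable. So is every formula built from predicates with $\neg,\wedge,\vee,\mathsf F,\mathsf G$.*

*Proof.* With a common exponent, (R1) and (R2) are preserved by taking minima. This proves the first claim.

For the second, let $\kappa(w)$ be the set of $\mathsf F$- and $\mathsf G$-subformulas true on $w$. Then $\tau(aw)$ is determined by $a$ and $\kappa(w)$. The truth value of each such subformula is monotone along the suffixes of a word. Since $\kappa(u^{n+1}w)=\kappa(u^nw)$, the set $\kappa$ is constant along the first copy of $u$. So every letter of $u$ fixes $\kappa(u^nw)$. Hence $\tau(u^nvu^nw)=\tau(u^{n+1}w)=\tau(u^nw)$, which gives (R1).

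On $y\in\langle A\rangle$, induction on subformulas shows that each $\mathsf F$- or $\mathsf G$-subformula has a constant truth value that depends only on $A$. For $A=\operatorname{alph}(u)$ this gives $\kappa(y)=\kappa(u^\omega)$, and (R2) follows. ∎

### B. Response and Recurring Deadlines

The formula $\mathsf G(p_1\vee\mathsf F(p_2\wedge\mathsf Fp_3))$, described as not rewritable in [1, Rmk. 5], is covered by Cor. 1. One rewriting is
$$\mathsf Gp_1\ \vee\ \mathsf G(\mathsf Fp_2\wedge\mathsf Fp_3)\ \vee\ \mathsf F\Big(p_2\wedge\big((p_3\wedge\mathsf{XG}p_1)\vee\mathsf X(p_1\,\mathsf U\,(p_3\wedge\mathsf Gp_1))\big)\Big).$$
Each disjunct implies the original formula. Conversely, the three disjuncts cover its models on which $p_2\wedge\mathsf Fp_3$ holds never, infinitely often, and for a last time. Both formulas are positive, so Lem. 1 turns classical equivalence into equality of scores.

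A recurring deadline, in contrast, cannot be rewritten. For $d\ge1$, the formula $\mathsf G(p\vee\mathsf Xp\vee\dots\vee\mathsf X^dp)$ has score $1$ on $u^\omega$ with $u=(1,-1)$. It has score $-1$ on $u^ny$ for any $y\in\langle\{1,-1\}\rangle$ with $d+1$ consecutive negative samples. This violates (R2).

## VIII. Conclusion

The formulas that can be rewritten into $\mathcal S$ are exactly those whose score tolerates the rearrangement of repeated loops. Recognizing them is EXPTIME-complete, and the smallest rewriting is doubly exponential in the worst case.

These results concern equality of scores on all signals. A formula that fails the test may still be handled on a particular system, or after augmenting the state with a timer. Both lower bounds use a growing number of predicates, and we leave open the worst-case size of a rewriting when that number is fixed.
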